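# Selecting a probably best system with nearly minimal sampling and at most 2k − 1 configuration changes

Claude

*Autonomous unpublished manuscript*

We study how to select, with probability at least $1-\alpha$, a configuration whose mean is within $\delta$ of the best. The $k$ configurations yield independent normal samples with unknown means and unknown variances $\sigma_j^2$. Our algorithm meets this guarantee on every instance and never changes configurations more than $2k-1$ times, the same limit as in Osogami's TSSD algorithm. Let $L=\log(1/\alpha)$ and $H=\sum_j(1+\sigma_j^2/\delta^2)$. For every $k$, every $\alpha\le 1/3$, and every instance, our algorithm uses at most $CHL^{2/3}\log(2L)$ more samples in expectation than any algorithm with the same guarantee, however often that algorithm switches. Here $C$ is a large absolute constant. For fixed $k$ and $\alpha\to0$, we also prove that a lower limit on changes costs an unbounded factor in samples, and we find the exact leading constant for algorithms with the two-stage structure of TSSD.

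Key Words and Phrases: Ranking and selection, switching, two-stage, indifference zone, probability of good selection, unknown variances

---

## 1. INTRODUCTION

When the candidate designs of a system can be compared only by simulation, the comparison has two costs. One is the number of samples. The other is the number of times the simulator moves from one configuration to another, since each move may require a new warm-up period or the reloading of a large state. An algorithm saves samples by revising its allocation as it learns, but revisions require moves. We ask how many extra samples are needed when the number of moves is limited in advance.

The two-stage algorithms of Dudewicz and Dalal [1975] and Rinott [1978] make few changes, but their sample sizes ignore the observed means. The algorithm of Kim and Nelson [2001] adapts to the means but may change configurations after every sample. Hong and Nelson [2005] combine two stages with sequential decisions, and so make at most $2k-1$ changes. Osogami [2009] refines their approach into the TSSD algorithm.

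The main theorem of Osogami [2009] states that TSSD selects a configuration within $\delta$ of the best with probability at least $1-\alpha$. The proof covers the case where only one such configuration exists. For the other cases, the paper gives a bound that is checked for particular parameters and can exceed $\alpha$ when $k$ is large. (Eckman and Henderson [2021] discuss why the first case need not imply the others.) The theorem does not address the number of samples.

Later work has reduced the number of samples in two ways. The first concerns the *worst case* when $k$ is large. Zhong and Hong [2022] obtain sample sizes linear in $k$. For bounded samples, Falahatgar et al. [2020] and Jin et al. [2021] need only $O(k\delta^{-2}L)$ samples and a single pass, and Hassidim et al. [2020] find the best constant for elimination algorithms. Zhou and Tian [2022] obtain the order $\sum_j\sigma_j^2\delta^{-2}L$ when the variances are known. These bounds do not give the optimal constant for each instance.

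The second concerns a *fixed instance* as $\alpha\to0$. The optimal constant is attained by Degenne and Koolen [2019], Garivier and Kaufmann [2021], and Jourdan et al. [2023b], whose algorithms switch freely; see also Degenne and Serré [2026]. Unknown variances are treated by Jourdan et al. [2023a] for exact identification of the best, and by Wang and You [2026] with a heuristic stopping threshold. For exact identification, Jin et al. [2024] attain the optimal constant with three batches in expectation, and Tuynman and Degenne [2025] bound the number of batches needed. Vaidhiyan and Sundaresan [2015] study switching costs in sequential testing.

Our primary contribution is a two-stage algorithm with one return (TSR). It keeps the limit of $2k-1$ changes, and its guarantee holds for all means and variances. Its expected number of samples is at most $T^*L+O(HL^{2/3}\log(2L))$, where $T^*$ is the optimal constant of the instance. We also prove that every algorithm with the guarantee needs $T^*L-O(HL^{2/3})$ samples. Both bounds hold for all $k$ and all $\alpha\le1/3$ with absolute constants, so no factor $\log k$ appears. To our knowledge, such matching bounds were not known even with unlimited switching.

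Our secondary contribution concerns fixed $k$ and $\alpha\to0$. We show that the limit $2k-1$ cannot be lowered, and we determine the exact cost of forbidding the return, as TSSD does.

Section 2 presents TSR, and Section 3 states the optimality results. Appendix A proves the properties of TSR, Appendix B proves the results of Section 3, and Appendix C contains technical lemmas.

## 2. THE TSR ALGORITHM AND ITS PROPERTIES

Let $\mathcal C=\{1,\dots,k\}$ with $k\ge2$. Configuration $j$ yields i.i.d. normal samples with mean $\mu_j$ and standard deviation $\sigma_j>0$, independently of the other configurations. An *instance* $\nu$ lists these parameters. Let $b$ have the largest mean, and let $\mathcal B=\{i:\mu_i>\mu_b-\delta\}$.

An algorithm knows only $k$, $\delta$, and $\alpha$, and it may randomize. It takes $N_j$ samples from $j$ and $N$ samples in total, and then selects $\pi$. It is *valid* if, on every instance, it stops almost surely and $\Pr(\pi\in\mathcal B)\ge1-\alpha$. A *visit* is a run of consecutive samples from one configuration. A *change* occurs when two successive samples come from different configurations.

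Throughout, $0<\alpha\le1/3$, and

$$L=\log(1/\alpha),\qquad H_j=1+\sigma_j^2/\delta^2,\qquad H=\sum_jH_j,\qquad g_{ij}=\mu_i-\mu_j+\delta .$$

The letter $C$ denotes an absolute constant that may differ between occurrences.

Let $\psi(t)=\sqrt{e^{2t}-1}$. For weights $w,w'>0$, define the *radius* and the *joint radius* by

$$\rho(\sigma,w)=\sigma\psi(1/w),\qquad \rho(\sigma,w;\sigma',w')=\max_{0\le x\le1}\Big\{\sigma\psi\Big(\frac xw\Big)+\sigma'\psi\Big(\frac{1-x}{w'}\Big)\Big\}.$$

For a vector $w\in(0,\infty)^k$, write $\rho_j(w)=\rho(\sigma_j,w_j)$ and $\rho_{ij}(w)=\rho(\sigma_i,w_i;\sigma_j,w_j)$. We say that $w$ *supports $i$ in* $\mathcal S\subseteq\mathcal C$ if $\rho_{ij}(w)\le g_{ij}$ for all $j\in\mathcal S\setminus\{i\}$. When $\mathcal S$ is not named, it is $\mathcal C$. Let

$$T^*=T^*(\nu)=\min\Big\{\sum_jw_j:\ w\text{ supports some configuration}\Big\}.$$

By Lemma C.1, $T^*\le16H$.

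**THEOREM 2.1.** *For every $k\ge2$, $\delta>0$, $\alpha\le1/3$, and instance $\nu$, TSR has the following properties.*

*(a) $\Pr(\pi\in\mathcal B)\ge1-\alpha$.*

*(b) Every run makes at most $2k-1$ changes.*

*(c) $\mathbf E[N]\le T^*L+CHL^{2/3}\log(2L)$. In particular, $\mathbf E[N]\le CHL$.*

The proof is in Appendix A.

### 2.1 The TSR algorithm

TSR uses the parameters

$$\eta=\min\{1/100,\,L^{-1/3}\},\quad \varepsilon=\eta\delta,\quad \kappa=\frac{1+\eta}{1-\eta},\quad \lambda=12\log(1/\eta),\quad \beta=L+\log(1+L)+2 .$$

These satisfy $e^{-\lambda}=\eta^{12}$ and $(4+\beta)e^{-\beta}\le\alpha$. We first describe two building blocks. Each step uses fresh samples.

*Looks.* Let $n(\ell,s)=1+\lceil6\ell(1+s^2/\delta^2)/\eta^2\rceil$. A *look* at $j$ of level $\ell\ge1$ takes $n(\ell,0)$ samples and computes their sample standard deviation $S$. It then takes $n(\ell,S)$ further samples and computes their mean $Y$. A pair of estimates $(Y,S)$ is *accurate* if $|Y-\mu_j|\le\varepsilon$ and $|S/\sigma_j-1|\le\eta$. A look of level $\ell$ is inaccurate with probability at most $e^{-\ell}$ (Lemma C.2).

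*Passes.* A *pass* of level $\ell\ge1$ goes through a list of $k'$ configurations in uniformly random order. Only a subset $\mathcal A$ of the list *enters* the pass, and membership need not be known before a configuration's turn. An entrant $j$ at position $t_j$ is handled in one visit, as follows.

1. Take six samples, with sample variance $S^2$, and set $\hat H_j=1+S^2/\delta^2$. The *class* of $j$ is $\lfloor\log_2\hat H_j\rfloor$. Set
$$p_j=\frac{t_j}{k'}\cdot\frac{\hat H_j}{\sum_{i\in\mathcal A:\,t_i\le t_j}\hat H_i},$$
and let $r_j$ be the least integer $r\ge1$ with $2^r\ell\ge\ell+\log(1/p_j)$.
2. If $j$ is the $u$-th entrant of its class, *mark* it with probability $u^{-1/2}$. Let $\theta_j$ be the largest recorded mean among the members of its class confirmed so far, or $-\infty$ if there are none.
3. Take looks of levels $2\ell,4\ell,8\ell,\dots$. If $j$ is unmarked and a look before look number $r_j$ gives $Y\le\theta_j+2\varepsilon$, stop and call $j$ *dismissed*. Otherwise, stop after look $r_j$ and call $j$ *confirmed*. The *record* $(m_j,s_j)$ is the result of the last look.

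The first entrant of each class is confirmed. Also,

$$\text{every dismissed } j \text{ has a confirmed } j' \text{ in its class with } m_j\le m_{j'}+2\varepsilon. \tag{1}$$

*Stage 1.* Run a pass of level $\lambda$ in which all $k$ configurations enter, and let $a$ be the last one visited. Using the records, choose a confirmed configuration $I$, called the *leader*, and weights $w$ that minimize $W=\sum_jw_j$ subject to

$$\kappa\,\rho(s_I,w_I;s_j,w_j)\le m_I-m_j+\delta-8\varepsilon\qquad\text{for all }j\ne I. \tag{2}$$

Appendix A.3 shows that (2) is always feasible. Set

$$n_j=\lceil\beta w_j\rceil+n(\lambda,s_j),\qquad v_j=(n_j-1)/\beta\ge w_j .$$

*Stage 2.* Each configuration $j$ receives $n_j$ *planned samples*, with sample mean $\bar X_j$ and sample standard deviation $S_j$. We say that $i$ *clears* $j$ if

$$\rho(S_i,v_i;S_j,v_j)<\bar X_i-\bar X_j+\delta .$$

Step 1. Take the planned samples from $a$, which requires no change. If $I\ne a$, take the planned samples from $I$ next. If $I$ then fails to clear $a$, also take a look at $I$ of level $\beta$.

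Step 2. Run a new pass of level $\beta$ on the $k-1$ configurations other than $I$. When the turn of $j$ comes, take its planned samples unless $j=a$. Let $j$ enter the pass if and only if $I$ does not clear it.

Step 3. If nothing entered, select $I$. Otherwise, let $\theta$ be the largest mean recorded for a configuration confirmed in Step 2, and let $J$ attain it. Select $I$ if

$$\theta+3\varepsilon<\bar X_I-\rho(S_I,v_I)+\delta. \tag{3}$$

If (3) fails, let $Y$ be the mean from the look in Step 1. If there was no such look, return to $I$ and take a look of level $\beta$ to obtain $Y$. Select $I$ if $Y>\theta-\delta/2$, and select $J$ otherwise.

### 2.2 Radii and the role of the passes

The smallest Kullback–Leibler divergence from $N(\mu,\sigma^2)$ to a normal distribution with mean $\mu+y$ is $\frac12\log(1+y^2/\sigma^2)$. Hence $\rho(\sigma,w)$ is the distance that a mean can be moved at divergence $1/w$ per sample. It follows that $T^*$ is the usual characteristic time [Degenne and Koolen 2019; Garivier and Kaufmann 2021], with the divergence used by Jourdan et al. [2023a] for unknown variances. Clearing is the corresponding pairwise likelihood-ratio test.

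The outline of estimating, allocating, and testing, with a fallback, is that of Jin et al. [2024]. Looks use the two-stage estimate of Stein [1945]. Passes borrow doubling looks and randomization from Jin et al. [2021], random order from Falahatgar et al. [2020], and grouping by variance from Zhou and Tian [2022].

Two obstacles remain when $k$ is large. First, an error budget cannot be divided according to variances that have not yet been observed. The budgets $p_j$ solve this: they use only the past, and their expected sum is at most one. Second, some of the many planned tests will fail by chance, so a fallback that restarts everything would be used almost always. TSR instead repairs each failure during the visit in which it occurs. A cleared configuration is known only to be below $\mu_I+\delta$, so TSR abandons $I$ only for a configuration that is better than $I$. The return to $I$ makes this comparison possible.

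## 3. OPTIMALITY RESULTS

### 3.1 The number of samples

**THEOREM 3.1.** *For every $k\ge2$, $\delta>0$, and $\alpha\le1/3$, every valid algorithm satisfies, on every instance,*

$$\mathbf E[N]\ge T^*L-CHL^{2/3}.$$

The algorithm here may switch arbitrarily often and may be tuned to the instance. The usual argument for problems with several correct answers fixes one likely answer, which can lose $\log k$. Our proof avoids that loss.

Theorems 2.1 and 3.1 show that TSR is optimal to first order on each instance as $\alpha\to0$. The convergence is uniform in $k$ on hard instances. Suppose that all $\sigma_j\ge\delta$ and all means are within $\Gamma\delta$ of each other. Since $\psi(t)\ge\sqrt{2t}$, we have $T^*\ge H/(1+\Gamma)^2$. For fixed $\Gamma$, TSR is then within a factor $1+O(L^{-1/3}\log L)$ of the best valid algorithm, however fast $k$ grows as $\alpha\to0$.

For comparison, TSSD takes at least $h^2S^2/\delta^2$ samples from the first configuration of its Stage 2, where $h$ satisfies Inequality (2) of Osogami [2009]. In the notation of that inequality, the integrand is at least $1/(1+e)$ when $Z\le0$ and $Q_1\le(n_0-1)/h^2$. For a fixed first-stage size $n_0$, this forces $h^2$ to grow at least as fast as $(k/\alpha)^{2/(n_0-1)}$. The cost of TSSD is therefore polynomial in $1/\alpha$, while that of TSR is logarithmic.

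### 3.2 The number of changes

A *family* consists of one algorithm for each $\alpha$, with $k$ and $\delta$ fixed.

**THEOREM 3.2.** *Suppose that a valid family satisfies $\limsup_{\alpha\to0}\mathbf E_\nu[N]/L\le\Gamma\,T^*(\nu)$ for all $\nu$ and some finite $\Gamma$. Then, for every sufficiently small $\alpha$, there is an instance on which it makes at least $2k-1$ changes with positive probability.*

Thus a limit of $2k-1$ changes costs nothing to first order, while a limit of $2k-2$ costs a factor that is unbounded over instances.

### 3.3 Effects of the return

TSR may visit its leader a third time, which TSSD never does. Call a family *strictly two-stage* if it has the following form:

- Stage 1 visits each configuration once and takes $o(L)$ samples in expectation on every instance.
- Stage 2 visits each configuration at most once.

TSSD and the algorithm of Hong and Nelson have this form whenever $n_0=o(L)$.

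Let $T^\circ(\nu)$ be the minimum of $\sum_jw_j$ over the vectors $w$ that support some configuration and also satisfy

$$\rho_f(w)\le\delta\quad\text{and}\quad w\text{ supports }f\text{ in }\mathcal C\setminus\{z\},\qquad\text{for some }f\ne z. \tag{4}$$

Here $z$ is the configuration visited last. Condition (4) says that the algorithm can finish whatever the mean of $z$ turns out to be.

**THEOREM 3.3.** *Fix $k\ge2$ and $\delta>0$. Every valid, strictly two-stage family satisfies $\liminf_{\alpha\to0}\mathbf E_\nu[N]/L\ge T^\circ(\nu)$ for all $\nu$. One such family satisfies $\mathbf E_\nu[N]/L\to T^\circ(\nu)$ for all $\nu$.*

The inequality $\rho_j(w)\le\delta$ is equivalent to $w_j\ge t_j$, where $t_j=2/\log(1+\delta^2/\sigma_j^2)$. Hence

$$\max\{T^*,\ \min_jt_j\}\le T^\circ\le T^*+\max_jt_j .$$

If two configurations share the largest mean, any supported configuration already has radius at most $\delta$, so $T^\circ=T^*$. If one mean moves far above the others, $T^*$ tends to zero but $T^\circ$ does not.

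## 4. CONCLUSION

For independent normal samples with unknown variances, the $2k-1$ changes allowed to TSSD are enough to guarantee a good selection on every instance. They are also enough to come within $O(HL^{2/3}\log(2L))$ expected samples of any valid algorithm, for all $k$ and all $\alpha\le1/3$.

These results are theoretical. The constants are large, and we do not claim that TSR uses fewer samples than TSSD at moderate $k$ and $\alpha$. For fixed $\alpha$ and growing $k$, we obtain linear growth but not the best constant. We do not know whether the exponent $2/3$ is optimal. We also do not decide whether TSSD itself is valid for all parameters when $|\mathcal B|\ge2$.

---

## A. PROOF OF THEOREM 2.1

We regard each look, each set of six initial samples, and each set of planned samples as drawn from its own stream, generated in advance. The elementary properties of radii in Lemma C.1(a)–(b) are used without comment.

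### A.1 Properties of a pass

**LEMMA A.1.** *Consider a pass of level $\ell\ge1$ with a fixed set $\mathcal A$ of entrants, and let $H_{\mathcal A}=\sum_{j\in\mathcal A}H_j$.*

*(a) Given the order, the record of any given entrant $j$ is inaccurate with probability at most $e^{-\ell}$. Also, $\mathbf E[(1+s_j^2/\delta^2)^2]\le CH_j^2$.*

*(b) With probability at least $1-e^{-\ell}$, all confirmed records are accurate.*

*(c) The expected number of samples is at most $C\ell H_{\mathcal A}/\eta^2$.*

*(d) Fix $i\in\mathcal A$. Let $D$ be the event that some member of the class of $i$ is dismissed, and let $H^+$ be the largest $H_j$ in that class. Then $\mathbf E[H^+1_D]\le3e^{-\ell/4}H_{\mathcal A}$.*

PROOF. Let $\hat H=\sum_{j\in\mathcal A}\hat H_j$. We have $H_j/\hat H_j\le1+\sigma_j^2/S^2$, and $\mathbf E[\sigma_j^2/S^2]=5/3$ for six samples. Hence

$$\mathbf E[\hat H]=H_{\mathcal A},\qquad \mathbf E\Big[\sum_{j\in\mathcal A}H_j^2/\hat H_j\Big]\le3H_{\mathcal A}. \tag{5}$$

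For a nonempty class $c$ with $k_c$ members, put $x_c=2^c/\hat H$. Its members satisfy $x_c\le\hat H_j/\hat H<2x_c$, so $k_c\le1/x_c$.

(a) Some look at $j$ is inaccurate with probability at most $\sum_{r\ge1}e^{-2^r\ell}\le e^{-\ell}$. The sample variance in look $r$ has variance at most $2^{-r}\sigma_j^4$. Summing over $r$ gives $\mathbf E[(s_j^2-\sigma_j^2)^2]\le\sigma_j^4$, which implies the second claim.

(b) Given the order and the $\hat H_j$, look $r_j$ at $j$ is inaccurate with probability at most $p_je^{-\ell}$. Put $\hat H_j=p_j=0$ for non-entrants. Given the $\hat H_j$ and the set of the first $t$ list members, the member at position $t$ is uniform on that set. Its budget therefore has conditional mean at most $(t/k')(1/t)$. Hence $\mathbf E[\sum_jp_j]\le1$, and (b) follows from the union bound.

(c) Condition on all the $\hat H_j$. Call $j$ *exposed* if it is marked or $\theta_j<\mu_j-\varepsilon$, and let $P_j$ be the conditional probability of this event.

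If $j$ is not exposed, any accurate look ends its visit. The expected sum of the levels of its looks is then at most $2\ell+\sum_{r\ge1}2^{r+1}\ell e^{-2^r\ell}\le C\ell$. In any case, that sum is at most

$$4\big(\ell+\log(1/p_j)\big)\le4\ell+4\log(k'/t_j)+4\log(\hat H/\hat H_j).$$

Also, $\mathbf E[\log(k'/t_j)]\le1$. By Lemma C.2(a), the conditional expected number of samples from $j$ is thus at most

$$C\eta^{-2}H_j\big(\ell+P_j\log(\hat H/\hat H_j)\big). \tag{6}$$

Next we bound $P_j$. Rank the members of the class $c$ of $j$ by decreasing true mean, and let $j$ have rank $q$. It is marked with probability $k_c^{-1}\sum_{u\le k_c}u^{-1/2}\le2/\sqrt{k_c}$.

Given the order, each member is marked and has an accurate final look with probability at least $1/(2\sqrt{k_c})$, independently of the others. If this happens for an earlier member of better rank, then $\theta_j\ge\mu_j-\varepsilon$. The number of earlier members of better rank is uniform on $\{0,\dots,q-1\}$. Hence

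$$\Pr(\theta_j<\mu_j-\varepsilon)\le\frac1q\sum_{u\ge0}\Big(1-\frac1{2\sqrt{k_c}}\Big)^u=\frac{2\sqrt{k_c}}q .$$

Since $q\le k_c$, we obtain $P_j\le\min\{1,4\sqrt{k_c}/q\}$. The sum of $P_j^2$ over the class is therefore at most $8\sqrt{k_c}\le8x_c^{-1/2}$. Using $H_jy\le H_j^2/\hat H_j+\hat H_jy^2$, we get

$$\sum_jH_jP_j\log(\hat H/\hat H_j)\le\sum_jH_j^2/\hat H_j+16\hat H\sum_c\sqrt{x_c}\,\log^2(1/x_c).$$

The $x_c$ are at most one and are distinct terms of a geometric sequence with ratio 2, so the last sum is at most $C$. Now (c) follows from (5) and (6).

(d) Condition again on the $\hat H_j$, and let $c$ be the class of $i$. A member $j$ can be dismissed only if $r_j\ge2$. This requires $p_j<e^{-\ell}$, and hence $t_j/k'<e^{-\ell}/x_c$. The conditional probability of $D$ is therefore at most

$$\min\{1,k_ce^{-\ell}/x_c\}\le\min\{1,e^{-\ell}/x_c^2\}\le e^{-\ell/4}x_c^{-1/2}.$$

Also, $(H^+)^2\le2x_c\hat H\sum_jH_j^2/\hat H_j$. By the Cauchy–Schwarz inequality and (5), $\mathbf E[H^+1_D]\le\sqrt6\,e^{-\ell/4}H_{\mathcal A}$. $\square$

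Given Stage 1 and the planned samples, the set of entrants in Step 2 is fixed and the order is uniform. So Lemma A.1 applies conditionally to that pass.

### A.2 The number of changes and the probability of correct selection

Stage 1 makes $k-1$ changes. The following table bounds the changes in Stage 2.

| Case | Step 1 | Step 2 | Step 3 |
|---|---|---|---|
| $I=a$ | $0$ | $k-1$ | $1$ |
| $I\ne a$ and $I$ clears $a$ | $1$ | $k-2$ | $1$ |
| $I\ne a$ and $I$ does not clear $a$ | $1$ | $k-1$ | $0$ |

Each row sums to $k$, which proves Theorem 2.1(b).

For part (a), condition on Stage 1 and define

$$Z_j=\tfrac12(n_j-1)\log\big(1+(\bar X_j-\mu_j)^2/S_j^2\big).$$

Then $|\bar X_j-\mu_j|=S_j\psi(Z_j/(\beta v_j))$. For $i\ne j$, the inequality $Z_i+Z_j\le\beta$ therefore implies

$$|\bar X_i-\mu_i|\le\rho(S_i,v_i),\qquad|\bar X_i-\mu_i|+|\bar X_j-\mu_j|\le\rho(S_i,v_i;S_j,v_j). \tag{7}$$

In particular, if this inequality holds and $i$ clears $j$, then $\mu_j<\mu_i+\delta$. By Lemma C.2(c) and independence, $\Pr(Z_i+Z_j>\beta)\le(1+\beta)e^{-\beta}$.

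By this bound and Lemmas A.1 and C.2, the following statements all hold with probability at least $1-(4+\beta)e^{-\beta}\ge1-\alpha$:

- $Z_I+Z_b\le\beta$, if $b\ne I$;
- all records confirmed in Step 2 are accurate;
- the record of $b$ in Step 2 is accurate, if $b$ enters;
- the look at $I$ is accurate, if it is taken.

Assume that they hold. If anything entered, then $\mu_J\ge\theta-\varepsilon$. If $b$ entered, then $\mu_b\le\theta+3\varepsilon$ by (1).

Suppose that $I$ is selected. If $b=I$ or $I$ clears $b$, then $I\in\mathcal B$. Otherwise $b$ entered. If (3) holds, then (7) gives $\mu_b<\mu_I+\delta$. If (3) fails, then $Y>\theta-\delta/2$, so

$$\mu_I>\theta-\delta/2-\varepsilon\ge\mu_b-\delta/2-4\varepsilon>\mu_b-\delta .$$

Suppose instead that $J$ is selected. Then $\mu_I\le\theta-\delta/2+\varepsilon<\mu_J$, so $b\ne I$. If $I$ clears $b$, then $\mu_b<\mu_I+\delta<\mu_J+\delta$. If $b$ entered, then $\mu_b\le\mu_J+4\varepsilon$. Hence $\pi\in\mathcal B$ in every case, which proves Theorem 2.1(a).

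### A.3 The planned weights

In this subsection, records refer to Stage 1, and a configuration is called accurate if its record is. Let $K_j=4(1+s_j^2/\delta^2)/\eta^2$, so that $\rho(s_j,K_j)\le\varepsilon$ by Lemma C.1(c).

Take the weights $K_j$, and take as leader the confirmed configuration with the largest recorded mean. The left side of (2) is at most $4\varepsilon$, and by (1) the right side is at least $\delta-10\varepsilon$. So (2) is always feasible, and

$$W\le\sum_jK_j. \tag{8}$$

Let $w^*$ attain $T^*$. By Lemma C.1(d), it supports some $i^*$ with $g_{i^*j}\ge\delta/2$ for all $j$. Let $G$ be the event that all confirmed configurations are accurate, and that $i^*$ and the two configurations with the largest means are accurate. (Ties are broken in a fixed way.) By Lemma A.1, $\Pr(G^c)\le4\eta^{12}$.

**LEMMA A.2.** $\mathbf E[W]\le T^*+C\eta H$.

PROOF. Let $\omega=(1-40\eta)^{-2}$. Since $\kappa(1+\eta)(1-40\eta)\le1-36\eta$, on $G$ every accurate $j\ne i^*$ satisfies

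$$\kappa\,\rho(s_{i^*},\omega w^*_{i^*};s_j,\omega w^*_j)\le(1-36\eta)g_{i^*j}\le g_{i^*j}-18\varepsilon. \tag{9}$$

The same bound holds for $\kappa$ times either single radius. Let $D$ and $H^+$ be as in Lemma A.1(d) for $i^*$. We construct a feasible solution of (2) on $G$.

*Case 1: $D$ does not occur.* Then $i^*$ is confirmed, and we make it the leader. Give weight $\omega w^*_j$ to each accurate $j$, and weight $K_j$ to the others.

For an accurate $j\ne i^*$, the right side of (2) is at least $g_{i^*j}-10\varepsilon$, so (9) suffices.

An inaccurate $j$ was dismissed, so it is not in the class of $i^*$. By (1), there is a confirmed $j'\ne i^*$ with $m_j\le\mu_{j'}+3\varepsilon$. The right side of (2) is then at least $g_{i^*j'}-12\varepsilon$. By (9) applied to $j'$, the left side is at most $g_{i^*j'}-18\varepsilon+\kappa\varepsilon$.

*Case 2: $D$ occurs.* Let the leader $i$ be the confirmed member of the class of $i^*$ with the largest recorded mean. By (1), $m_i\ge\mu_{i^*}-3\varepsilon$. Give weight $\omega w_j^*$ to each accurate $j\notin\{i,i^*\}$, and weight $K_j$ to all others.

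For an accurate $j\notin\{i,i^*\}$, the left side of (2) is at most $\kappa\varepsilon+g_{i^*j}-18\varepsilon$, and the right side is at least $g_{i^*j}-12\varepsilon$.

For any other $j\ne i$, the left side is at most $4\varepsilon$. By (1), $m_j\le\mu_b+3\varepsilon$, so the right side is at least $\delta/2-14\varepsilon\ge4\varepsilon$. In this case $i$ and $i^*$ are accurate members of one class, so $K_i+K_{i^*}\le CH^+/\eta^2$.

Combining the two cases with (8) gives

$$W\le\omega T^*+C\eta^{-2}H^+1_D+\sum_jK_j\big(1_{G^c}+1_{\{j\text{ is inaccurate}\}}\big).$$

By Lemma A.1(d), the second term has mean at most $C\eta^{-2}\eta^3H$. By Lemma A.1(a) and the Cauchy–Schwarz inequality, the third has mean at most $C\eta^{-2}\eta^6H$. Finally, $\omega\le1+C\eta$ and $T^*\le16H$. $\square$

### A.4 The number of samples

By Lemmas A.1 and A.2, Stage 1 and the planned samples together have expected size at most

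$$C\lambda H/\eta^2+\beta(T^*+C\eta H). \tag{10}$$

It remains to bound the pass in Step 2 and the look at $I$.

If the Stage 1 record of $j$ is accurate, then $(\bar X_j,S_j)$ is inaccurate with conditional probability at most $\eta^{12}$, by Lemma C.2(b). When both are accurate, $S_j\le\kappa s_j$ and $|\bar X_j-m_j|\le2\varepsilon$. If this holds for both $I$ and $j$, then (2) gives

$$\rho(S_I,v_I;S_j,v_j)\le m_I-m_j+\delta-8\varepsilon<\bar X_I-\bar X_j+\delta ,$$

so $I$ clears $j$. Hence each given configuration enters Step 2 with probability at most $7\eta^{12}$. The same bound holds for $a$, because Lemma A.1(a) is conditional on the order.

Now assume that $G$ holds, that $(\bar X_I,S_I)$ is accurate, and that all records confirmed in Step 2 are accurate. This fails with probability at most $5\eta^{12}+e^{-\beta}\le C\eta^{12}$. Let $j$ have the largest mean among the configurations other than $I$. It is accurate in Stage 1, by the definition of $G$. If anything entered Step 2, then $\theta\le\mu_j+\varepsilon\le m_j+2\varepsilon$. By (2),

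$$\bar X_I-\rho(S_I,v_I)+\delta\ge m_j+6\varepsilon>\theta+3\varepsilon ,$$

so (3) holds. The look at $I$ is therefore taken with probability at most $C\eta^{12}$.

By Lemmas A.1(c) and C.2(a), the pass in Step 2 and the look at $I$ have expected size at most $C\beta\eta^{10}H$. Add this to (10), and use $T^*\le16H$, $\eta\beta\le CL^{2/3}$, and $\lambda/\eta^2\le CL^{2/3}\log(2L)$. This proves Theorem 2.1(c). $\square$

## B. PROOFS OF THEOREMS 3.1–3.3

### B.1 Changes of measure

We use Lemma 1 of Kaufmann et al. [2016] in the following form. Suppose that a run is halted at an almost surely finite stopping time, after $N_j'$ samples from each $j$. If an event $E$ is determined by the halted run, then for any instances $\nu$ and $\nu'$,

$$\sum_j\mathbf E_\nu[N_j']\,\mathrm{KL}(\nu_j,\nu'_j)\ge\Pr\nolimits_\nu(E)\log\frac1{\Pr_{\nu'}(E)}-\log2. \tag{11}$$

We also need an exponential bound, which comes from the standard Hölder form of the same argument.

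**LEMMA B.1.** *Let $y\in\mathbb R^k$ and $d_j=\frac12\log(1+(y_j-\mu_j)^2/\sigma_j^2)$. Let $\mathcal W$ be a set of configurations $i$ with $y_i\le\max_jy_j-\delta$. For every valid algorithm, $s>0$, and $t\ge0$,*

$$\Pr\nolimits_\nu\Big(\pi\in\mathcal W,\ \sum_jN_jd_j\le t\Big)\le\exp\Big(st-\frac{sL}{1+s}\Big).$$

PROOF. Let $\nu'$ have means $y_j$ and variances $\sigma_j^2+(y_j-\mu_j)^2$. Put $z=(y_j-\mu_j)/\sigma_j$ and $c=z^2/(1+z^2)$, so that $c\le2d_j$. A sample $\mu_j+\sigma_jX$ from $j$, with $X$ standard normal, has log-likelihood ratio of $\nu$ to $\nu'$ equal to

$$\xi=d_j+c(1-X^2)/2-z(1-c)X .$$

A Gaussian integral gives

$$\log\mathbf E_\nu[e^{s\xi}]=sd_j+\frac{sc-\log(1+sc)}2+\frac{s^2c(1-c)}{2(1+sc)}\le sd_j+\frac{s^2c}2\le s(1+s)d_j .$$

Let $\Lambda$ be the log-likelihood ratio of the whole run, and let $E$ be the event in the lemma. The process $\exp(s\Lambda-s(1+s)\sum_jN_jd_j)$, evaluated along the run, is a nonnegative supermartingale. Hence $\mathbf E_\nu[e^{s\Lambda}1_E]\le e^{s(1+s)t}$. By validity, $\mathbf E_\nu[e^{-\Lambda}1_E]=\Pr_{\nu'}(E)\le\alpha$. Hölder's inequality now gives $\Pr_\nu(E)\le\alpha^{s/(1+s)}e^{st}$. $\square$

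For $0<\gamma\le1/4$, define the random weights

$$u_j=\frac{N_j+1}{(1-2\gamma)L}. \tag{12}$$

Taking $s=\gamma$ and $t=(1-2\gamma)L$ in Lemma B.1 gives

$$\Pr\Big(\pi\in\mathcal W,\ \sum_ju_jd_j\le1\Big)\le e^{-\gamma^2L}. \tag{13}$$

**LEMMA B.2.** *Every valid algorithm satisfies the following on every instance.*

*(a) For $i\ne j$, $\Pr(\pi=i,\ \rho_{ij}(u)>(1+\gamma)g_{ij})\le(2+1/\gamma)e^{-\gamma^2L}$.*

*(b) Let $\Delta_j=\delta+|\mu_j-\max_{i\ne j}\mu_i|$. Then $\Pr\big(N_j\le L/(2\log(1+\Delta_j^2/\sigma_j^2))\big)\le2e^{-L/4}$.*

PROOF. (a) If $g_{ij}\le0$, then $i\notin\mathcal B$ and the probability is at most $\alpha$. Otherwise, take a grid of $\lceil1/\gamma\rceil+1$ equally spaced points in $[0,g_{ij}]$, including the endpoints. On the event in (a), some $x\in[0,1]$ satisfies

$$\sigma_i\psi(x/u_i)+\sigma_j\psi((1-x)/u_j)>(1+\gamma)g_{ij}.$$

The largest grid point $e\le\sigma_i\psi(x/u_i)$ then satisfies $g_{ij}-e\le\sigma_j\psi((1-x)/u_j)$. Lowering $\mu_i$ by $e$ and raising $\mu_j$ by $g_{ij}-e$ makes $i$ an incorrect selection and gives $u_id_i+u_jd_j\le1$. Apply (13) to each grid point.

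(b) Lowering $\mu_j$ by $\Delta_j$ makes $j$ incorrect, and raising it by $\Delta_j$ makes every other configuration incorrect. Apply Lemma B.1 to both changes, with $s=1$ and $t=L/4$. $\square$

### B.2 Proof of Theorem 3.1

Since $T^*\le16H$, the theorem is trivial for $L\le10^6$. So assume that $\eta=L^{-1/3}$, and use (12) with $\gamma=\eta$. Then $e^{-\gamma^2L}=e^{-1/\eta}$.

Call $i$ *light* if $H_i\le\eta^3H$, and *heavy* otherwise. At most $\eta^{-3}$ configurations are heavy. If light configurations exist, let $i^\circ$ be one with the largest mean. On the event $\pi\in\mathcal B$, say that $j\ne\pi$ *fails* if either

- $\pi$ is heavy and $\rho_{\pi j}(u)>(1+\eta)g_{\pi j}$, or
- $\pi$ is light and $\rho_j(u)>g_{i^\circ j}$.

For a given $j$, Lemma B.2(a) bounds the probability of the first alternative by $\eta^{-3}(2+1/\eta)e^{-1/\eta}$. In the second alternative, $g_{i^\circ j}\ge g_{\pi j}>0$. Raising $\mu_j$ by $g_{i^\circ j}$ makes all light configurations other than $j$ incorrect at once, so (13) bounds its probability by $e^{-1/\eta}$. Thus $j$ fails with probability at most $C\eta^3$.

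Let $F$ be the event that $\pi\in\mathcal B$ and neither of the two configurations with the largest means fails. Then $\Pr(F)\ge1-C\eta$. On $F$, define weights $w$ as follows. Give weight $4H_j/\eta^2$ to each failing $j$, and also to $\pi$ and $i^\circ$ if $\pi$ is light. These configurations then have radius at most $\varepsilon$. Give weight $(1+\eta)^2u_j$ to every other $j$.

Suppose that $\pi$ is heavy. Each non-failing $j\ne\pi$ has $\rho_{\pi j}(w)\le g_{\pi j}$. This applies to a configuration of largest mean among those other than $\pi$, so $\rho_\pi(w)\le g_{\pi j}$ for all $j\ne\pi$. Hence each failing $j$ has $\rho_{\pi j}(w)\le g_{\pi j}+\varepsilon$.

Suppose that $\pi$ is light. Then every $j\ne i^\circ$ has $\rho_{i^\circ j}(w)\le\varepsilon+\max\{\varepsilon,g_{i^\circ j}\}\le g_{i^\circ j}+2\varepsilon$.

In both cases, $w$ supports a configuration when $\delta$ is replaced by $\delta+2\varepsilon$. By Lemma C.1(e),

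$$(1-4\eta)^2\,T^*1_F\le\frac{(1+\eta)^2(N+k)}{(1-2\eta)L}+8\eta H+\sum_j\frac{4H_j}{\eta^2}1_{\{j\text{ fails}\}}.$$

Take expectations, and use $T^*\le16H$ and $k\le H$. This gives $\mathbf E[N]\ge T^*L-C\eta HL$. $\square$

### B.3 Proof of Theorem 3.2

With the variances fixed, $T^*$ tends to zero as the lead of the largest mean over all others grows. Let $\tau_j$ be the number of samples taken before $j$ is first sampled, with $\tau_j=N$ if it never is. The law of $\tau_j$ does not depend on $\mu_j$, and $\tau_j\le N$. Applying the hypothesis with $\mu_j$ arbitrarily large shows that $\mathbf E_\nu[\tau_j]=o(L)$ on every instance.

Let $\nu$ have $\sigma_j=\delta$ and $\mu_j=jM$, with $M$ so large that $\Gamma T^*(\nu)\le1/10$. Then $\Pr_\nu(N>L/2)\le1/5+o(1)$. By Lemma B.2(b), all configurations are sampled with probability tending to one.

Let $K=(kM)^2/(2\delta^2)$ and $\zeta=\min\{1/2,1/(16kK)\}$. For small $\alpha$, there is a configuration $a$ for which the following event $E$ has probability at least $1/(2k)$ under $\nu$:

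- all other configurations are sampled before the first visit to $a$;
- $\tau_a\le\zeta L$;
- the first visit to $a$ takes at most $L/2$ samples.

Let $\nu'$ have all means equal to $\mu_a$ and all standard deviations equal to $\delta$. Halt the run if it asks for more than $\zeta L$ samples in total from configurations other than $a$. The halted run determines $E$, and the left side of (11) is at most $\zeta KL$. Hence $\Pr_{\nu'}(E)\ge4^{-k}e^{-L/8}$.

By Lemma B.2(b), $\Pr_{\nu'}(\min_jN_j\le L/2)\le2ke^{-L/4}$, which is smaller for small $\alpha$. So with positive probability under $\nu'$, the event $E$ occurs and every $N_j$ exceeds $L/2$. In such a run, every configuration is visited once by the end of the first visit to $a$, and once more afterwards. The run therefore makes at least $2k-1$ changes. $\square$

### B.4 Proof of Theorem 3.3

*Lower bound.* Fix $\nu$ and $\gamma\in(0,1/4]$, and let $w=(1+\gamma)^2u$ with $u$ as in (12). By Lemma B.2(a), on any instance,

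$$\Pr(w\text{ does not support }\pi)\le k^2(2+1/\gamma)e^{-\gamma^2L}. \tag{14}$$

Let $\nu^{z,x}$ be $\nu$ with $\mu_z$ replaced by $x$. Let $E_{z,x}$ be the event that both of the following hold:

- Stage 2 visits all the other configurations and then turns to $z$;
- no value of $w_z$ would make $w$ support a configuration in the instance $\nu^{z,x}$.

This event is determined when Stage 2 turns to $z$, because the other weights are then final. Its probability under $\nu^{z,x}$ is bounded by (14). Halt the run when Stage 2 first asks for a sample from $z$. Only Stage 1 has sampled $z$ by then, so the left side of (11), for $\nu$ and $\nu^{z,x}$, is $o(L)$. Hence $\Pr_\nu(E_{z,x})\to0$.

By Lemma B.2(b), Stage 2 visits every configuration with probability tending to one. Let $z$ be the last, and put $U=\max_{j\ne z}(\mu_j+\rho_j(w))$. When $w$ supports $\pi$ in $\nu$, every radius is at most $\max_{i,j}g_{ij}$, so $U$ lies in a fixed bounded interval. A fixed finite grid therefore contains a point $x$ with

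$$U-\delta-\gamma\delta\le x<U-\delta .$$

With probability tending to one, $w$ supports $\pi$ in $\nu$, and $E_{z,x}$ fails for every grid point. Then, for the above $x$ and some value of $w_z$, a configuration $f$ is supported in $\nu^{z,x}$. It is not $z$, because supporting $z$ requires $U\le x+\delta$. So $w$ supports $f$ in $\mathcal C\setminus\{z\}$, and

$$\rho_f(w)\le\mu_f-x+\delta\le\mu_f-U+(2+\gamma)\delta\le(2+\gamma)\delta-\rho_f(w).$$

Thus $(1+\gamma)^2w$ satisfies (4). With probability tending to one, therefore, $(1+\gamma)^4(N+k)\ge(1-2\gamma)T^\circ L$. Taking expectations and letting $\gamma\to0$ proves the lower bound.

*The algorithm.* Use the parameters of Section 2.1, but compute $\beta$ with $\alpha/k^2$ in place of $\alpha$. Stage 1 takes one look of level $\lambda$ at each configuration, giving $(m_j,s_j)$. Choose $I$, distinct $f$ and $z$, and weights of least sum such that:

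- (2) holds;
- (2) holds with $f$ in place of $I$, for all $j\notin\{f,z\}$;
- $\kappa\rho(s_f,w_f)\le\delta-8\varepsilon$.

The weights $K_j$ of Appendix A.3 are feasible when $I=f$ has the largest $m_j$.

Stage 2 visits $f$ first and $z$ last, and takes the planned samples as in TSR. Any further looks have level $\beta$ and are taken during the same visits.

1. If $\rho(S_f,v_f)>\delta-4\varepsilon$, look at every configuration and select the one with the largest $Y$.
2. Otherwise, look at each $j\notin\{f,z\}$ that $f$ does not clear. After the planned samples of $z$, select $I$ if it clears all the others.
3. If no selection has been made, look at $z$. Let $\theta$ be the largest mean from a Stage 2 look, attained by $J$. Select $J$ if $\theta\ge\bar X_f+\varepsilon$, and select $f$ otherwise.

*Validity.* With probability at least $1-\alpha$, all Stage 2 looks are accurate and $Z_i+Z_j\le\beta$ for all $i\ne j$. Then (7) holds for all pairs, and a selection under rule 1 or rule 2 is correct. Under rule 3, we have $|\mu_f-\bar X_f|\le\delta-4\varepsilon$.

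Suppose that $f$ is selected. Each $j$ that received a look has $\mu_j<\bar X_f+2\varepsilon<\mu_f+\delta$. Every other $j\ne f$ is cleared by $f$.

Suppose that $J$ is selected, so that $\mu_J\ge\bar X_f$. Then $\mu_f<\mu_J+\delta$. Each $j$ that received a look has $\mu_j\le\mu_J+2\varepsilon$. Each $j$ cleared by $f$ has $\mu_j\le\bar X_j+\rho(S_j,v_j)<\bar X_f+\delta\le\mu_J+\delta$.

*The number of samples.* Fix $\nu$ and let $\alpha\to0$. Stage 1 has expected size $O(\lambda/\eta^2)=o(L)$. When its looks are accurate, an optimal vector for $T^\circ$, multiplied by $1+O(\eta)$, is feasible. This is because the right sides of the constraints satisfied by that vector are fixed positive numbers. As in Lemma A.2, the complementary event contributes $O(\eta^4)$ to $\mathbf E[W]$.

With probability at least $1-2k\eta^{12}$, all Stage 1 looks and all pairs $(\bar X_j,S_j)$ are accurate. As in Appendix A.4, rule 2 then selects $I$ without any look. The Stage 2 looks thus have expected size $O(\beta\eta^{10})$. Since $\beta/L\to1$, we obtain $\limsup\mathbf E[N]/L\le T^\circ$. $\square$

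## C. TECHNICAL LEMMAS AND PROOFS

**LEMMA C.1.**

*(a) A joint radius lies between the maximum and the sum of its two single radii.*

*(b) Radii increase with the standard deviations and decrease with the weights. Multiplying all standard deviations by $t$ multiplies the radii by $t$. Multiplying all weights by $t^2\ge1$ divides the radii by at least $t$.*

*(c) If $0<\gamma\le1$ and $w\ge4(1+\sigma^2/\delta^2)/\gamma^2$, then $\rho(\sigma,w)\le\gamma\delta$. Consequently, $T^*\le16H$.*

*(d) If $w$ supports some configuration, it supports some $i$ with $g_{ij}\ge\delta/2$ for all $j$.*

*(e) If $w$ supports some configuration when $\delta$ is replaced by $\delta+2\varepsilon$, then $\sum_jw_j\ge(1-4\eta)^2T^*$.*

PROOF. Parts (a) and (b) hold because $\psi^2$ is increasing and convex, with $\psi(0)=0$. Radii are also continuous and diverge as a weight tends to zero, so the minima in this paper are attained.

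(c) Since $e^y-1\le2y$ on $[0,1]$, we have $\rho(\sigma,w)^2\le4\sigma^2/w\le\gamma^2\delta^2$. Taking $\gamma=1/2$ shows that the weights $16H_j$ support $b$.

(d) Let $w$ support $i$, and suppose that $g=g_{ib}<\delta/2$. Then $i\ne b$. By (a), $\rho_i(w)\le g$, $\rho_b(w)\le g$, and $\rho_j(w)\le g_{ij}=\mu_b-\mu_j+g$ for all $j\ne i$. Hence $\rho_{bj}(w)\le\mu_b-\mu_j+2g\le g_{bj}$ for all $j\ne b$. So $w$ supports $b$, which has the required property.

(e) Apply (d) with $\delta+2\varepsilon$ in place of $\delta$. The resulting $i$ has $g_{ij}+2\varepsilon\ge\delta/2$, and therefore $g_{ij}\ge(1-4\eta)(g_{ij}+2\varepsilon)$. By (b), $w/(1-4\eta)^2$ supports $i$ for the original $\delta$. $\square$

**LEMMA C.2.** *Let $\ell\ge1$. Let $\bar X$ and $S$ be the sample mean and sample standard deviation of a fixed number $n\ge2$ of samples from $j$.*

*(a) A look at $j$ of level $\ell$ has expected size at most $C\ell H_j/\eta^2$, and it is inaccurate with probability at most $e^{-\ell}$.*

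*(b) If $n\ge n(\ell,(1-\eta)\sigma_j)$, then $(\bar X,S)$ is inaccurate with probability at most $e^{-\ell}$.*

*(c) $Z=\frac12(n-1)\log(1+(\bar X-\mu_j)^2/S^2)$ satisfies $\Pr(Z>t)\le e^{-t}$ for all $t\ge0$.*

PROOF. The Chernoff bound for the $\chi^2$ distribution and the inequality $y^2-1-2\log y\ge(y-1)^2$ give

$$\Pr(|S/\sigma_j-1|>\eta)\le2e^{-(n-1)\eta^2/2}.$$

This is at most $2e^{-3\ell}$ when $n\ge n(\ell,0)$. When $n\ge n(\ell,(1-\eta)\sigma_j)$, the normal tail bound gives

$$\Pr(|\bar X-\mu_j|>\varepsilon)\le2e^{-3(1-\eta)^2\ell}\le2e^{-2.9\ell}.$$

Since $4e^{-2.9\ell}\le e^{-\ell}$, part (b) follows. The probability bound in (a) follows in the same way, by conditioning on the first part of the look. The bound on its size follows from $\mathbf E[S^2]=\sigma_j^2$.

For (c), let $q=(n-1)/2$. The variable

$$B=\frac{(n-1)S^2}{(n-1)S^2+n(\bar X-\mu_j)^2}$$

has the $\mathrm{Beta}(q,1/2)$ distribution, and $Z\le q\log(1/B)$. The ratio of its density to the $\mathrm{Beta}(q,1)$ density is increasing, so $\Pr(B\le y)\le y^q$. Taking $y=e^{-t/q}$ proves (c). $\square$
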